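# Peak Input of Single Funnel Control Under Moving Polytopic Constraints: A Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the input of the single funnel controller of Mehdifar, Lindemann, Bechlioulis and Dimarogonas can become on a moving polytope with fixed normals. We consider first-order fully actuated plants whose input gain has symmetric part at least $I$ and norm at most $\kappa$. The smoothing parameter is at least of the order of the inverse feasibility margin, and the funnel is at least four times as wide as the largest margin. First, we bound the input independently of the control gain, the smoothing parameter and the margin. The bound is $C\kappa^{\ell-1}D$, where $D$ bounds the drift plus disturbance, the speed of the constraints and the initial input, and $C$ and the integer $\ell$ depend only on the normals. Next, for every set of normals, we construct plants with rapidly varying input gain on which the input comes arbitrarily close to $\kappa^{\ell-1}D$ or exceeds it. For boxes in $\mathbb R^n$ the worst case is $\kappa^{n-1}D$ up to a polynomial factor in $n$. Finally, we show that a rescaled law avoids this peak and needs no uniform margin, whereas for convex quadratic constraints no controller has an input bound independent of the margin.

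## I. Introduction

Funnel Control [1], Prescribed Performance Control [2] and time-varying barrier Lyapunov functions [3] enforce output constraints through a gain that diverges at the boundary of the admissible set. Mehdifar, Lindemann, Bechlioulis and Dimarogonas [4] extended this principle to coupled constraints. They merge all constraints into one log-sum-exp function $\alpha$, with smoothing parameter $\nu$, and keep $\alpha$ inside a single funnel by a model-free gradient law. Their later work [5] treats higher-order plants and relaxes the funnel when the constraints become infeasible.

Both works guarantee constraint satisfaction under a uniform feasibility margin. The argument in [4] bounds the input by bounding the barrier gain and the gradient separately. Such an estimate diverges as the feasible set narrows, because the barrier gain then becomes large everywhere in the set. It does not tell whether the input itself becomes large, and hence whether the margin is needed.

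In this paper, we answer this question for polytopes with fixed normals, under the assumptions of Section II. The input has a bound that does not depend on the margin (Theorem 1). However, its worst case grows as $\kappa^{\ell-1}$, where $\kappa$ measures the conditioning of the input gain and $\ell$ is the length of the longest chain of subspaces positively spanned by the normals. The exponent is exact for every set of normals (Theorem 2). For example, a narrow box in $\mathbb R^{10}$ translating at unit speed, with $\kappa=2$ and no drift or disturbance, can draw an input above $500$ from the controller, although an input of norm $1$ suffices. We then remove both the peak and the uniform margin by rescaling the law (Theorem 3). Two examples delimit the hypotheses.

Explicit input estimates are known for ball-shaped funnels [6], [7], and funnel control has recently been studied on star-shaped domains [8]. Lee and Trenn [9] obtain bounded inputs for tracking funnels whose width tends to zero, and Theorem 3 adapts their normalization to coupled constraints. We are not aware of an earlier margin-independent bound for the law of [4], or of a lower bound on its peak input. The effect found here differs from classical high-gain peaking [10], since it occurs at relative degree one and stays bounded as the control gain tends to infinity.

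The proofs borrow several tools from optimization: the uniform bound on weighted least squares of Dikin, Stewart and Todd (see [11], [12]), a Newton step estimate of the type used in [13], and the separation of weights into layers of Vavasis and Ye [14]. The case of an identity input gain resembles Meshulam's theorem that successive projections onto finitely many affine subspaces remain bounded [15].

## II. Problem Formulation

As in [4], consider
$$\dot x=f(x)+g(x)u+w(t),\qquad x,u\in\mathbb R^n, \tag{1}$$
where $f,g$ are locally Lipschitz, $w$ is piecewise continuous, and all three are unknown. The constraints are
$$\psi_i(t,x):=a_i^\top x-b_i(t)>0,\qquad i=1,\dots,N. \tag{2}$$
A funnel constraint on an affine output contributes two opposite normals, and a one-sided constraint contributes one. Let $A$ be the matrix with rows $a_i^\top$, and let $\bar\Omega(t)$ be the set defined by (2). Throughout, $\|\cdot\|$ is the Euclidean norm or its induced norm.

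**Assumption 1.** The rows satisfy $0<\|a_i\|\le1$ and positively span $\mathbb R^n$, i.e., every vector is a nonnegative combination of them. The $b_i$ are bounded and $\mathcal C^1$, with $|\dot b_i|\le D$ for some $D>0$.

**Assumption 2.** For all $t\ge0$, $x\in\bar\Omega(t)$ and $z\in\mathbb R^n$,
$$\|f(x)+w(t)\|\le D,\qquad z^\top g(x)z\ge\|z\|^2,\qquad \|g(x)\|\le\kappa .$$

Positive spanning is the coercivity assumption of [4] for affine constraints. The sets $\bar\Omega(t)$ then lie in one compact set, so every plant of [4] satisfies Assumption 2 for some $D$ and $\kappa$ after $u$ is rescaled. The controller knows neither constant.

Define
$$\alpha(t,x):=-\frac1\nu\ln\sum_{i=1}^Ne^{-\nu\psi_i(t,x)},\qquad \alpha_{\rm opt}(t):=\max_x\alpha(t,x),$$
and the exact margin $\bar\alpha_{\rm opt}(t):=\max_x\min_i\psi_i(t,x)$. The weights $\lambda_i:=e^{\nu(\alpha-\psi_i)}$ sum to one, and $\nabla_x\alpha=A^\top\lambda$. Hence $\|\nabla_x\alpha\|\le1$ and $|\partial_t\alpha|\le D$. Both margins are $D$-Lipschitz, and $\alpha_{\rm opt}\ge\bar\alpha_{\rm opt}-(\ln N)/\nu$.

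We study the laws
$$u=\zeta(\alpha)\,\nabla_x\alpha . \tag{3}$$

**Assumption 3.** The function $\zeta:(0,\infty)\to(0,\infty)$ is $\mathcal C^1$, and $1\le-s\zeta'(s)/\zeta(s)\le3$ for all $s>0$.

**Remark 1.** For the funnel $0<\alpha<\rho$ and a control gain $k>0$, the controller of [4] is (3) with
$$\zeta(s)=\frac{k\rho}{s(\rho-s)}\ln\frac{\rho-s}{s}. \tag{4}$$
Writing $y=(\rho-s)/s$, we get $-s\zeta'/\zeta=1-1/y+(1+1/y)/\ln y$, which lies in $[1,3]$ for $y\ge3$. Thus (4), continued by a power law beyond $\rho/4$, satisfies Assumption 3. This covers the controller of [4] for every $k$, provided $\rho\ge4\sup_t\alpha_{\rm opt}(t)$. A moving funnel of constant width, which gives convergence in a prescribed time, is covered by adding its lower boundary to every $b_i$.

**Assumption 4.** There is $\eta\in(0,1]$ such that $\nu\,\alpha_{\rm opt}(t)\ge\eta$ for all $t\ge0$.

If $\bar\alpha_{\rm opt}\ge\epsilon>0$, then every $\nu\ge(1+\ln N)/\epsilon$ gives $\eta=1$, however small $\epsilon$ is.

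Our goal is to find, for given $A$ and $\kappa$, the largest value of $\sup_t\|u(t)\|/D$ over all plants, bounds and tunings that meet these assumptions, when $\|u(0)\|\le D$.

## III. Main Results

### A. Two Invariants of the Constraint Matrix

The first invariant is the condition number
$$\chi:=\max\{\|A_B^{-1}r\|:\ \|r\|_\infty\le1,\ A_B\text{ an invertible }n\times n\text{ submatrix of }A\}.$$
Since $\|a_i\|\le1$, we have $\chi\ge1$.

The second is combinatorial. Call a subspace $V\ne\{0\}$ *balanced* if it is positively spanned by the rows that it contains. The *depth* $\ell$ of $A$ is the largest length of a chain $V_1\subsetneq\dots\subsetneq V_\ell=\mathbb R^n$ of balanced subspaces.

**Remark 2.** Always $1\le\ell\le n$. If $n$ linearly independent outputs carry funnel constraints, then $\ell=n$, because any subset of their normals spans a balanced subspace. In particular, a box has $\ell=n$ and $\chi=\sqrt n$. If every $n$ rows are independent, as for a simplex, then $\ell=1$.

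For $\theta\in\mathbb R^N_{>0}$, write $H_\theta:=A^\top\operatorname{diag}(\theta)A$. The following result is known.

**Lemma 1** ([12]). *For $\theta\in\mathbb R^N_{>0}$ and $r\in\mathbb R^N$, the vector $H_\theta^{-1}A^\top\operatorname{diag}(\theta)r$ is a convex combination of the vectors $A_B^{-1}r_B$. In particular, its norm is at most $\chi\|r\|_\infty$.*

Given $\mu\in\mathbb R_{>0}^N$, the function $F(y):=\sum_i\mu_ie^{-a_i^\top y}$ is coercive and strictly convex. Let $y^*$ be its minimizer, and set
$$p:=A^\top\mu,\qquad \mu_i^*:=\mu_ie^{-a_i^\top y^*},\qquad E:=\sum_i(\mu_i-\mu_i^*). \tag{5}$$
Then $A^\top\mu^*=0$ and $E=F(0)-F(y^*)\ge0$.

**Lemma 2.** *There is $\theta\in\mathbb R_{>0}^N$, with each $\theta_i$ between $\mu_i$ and $\mu_i^*$, such that:*

*(a) $E\le\|\mu-\mu^*\|_1\le\chi\|p\|$;*

*(b) $\sum_i(\sqrt{\mu_i}-\sqrt{\mu_i^*})^2\le E\le p^\top H_\theta^{-1}p$;*

*(c) $p^\top H_\mu^{-1}p\le4\chi E$.*

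*Proof:* See Appendix A.

Taking $\mu=\lambda$ in (a) gives an error bound in the spirit of Hoffman [16]:
$$\chi\|\nabla_x\alpha\|\ge1-e^{-\nu(\alpha_{\rm opt}-\alpha)}. \tag{6}$$

### B. An Input Bound Independent of the Margin

The input (3) is a sum of forces, one along each normal. In a narrow polytope these forces are large, and the input stays moderate only if they nearly cancel. The next lemma shows that the dynamics preserves this cancellation.

**Lemma 3.** *Let $A$ be as in Assumption 1. Let $\mu(t)\in\mathbb R^N_{>0}$ be absolutely continuous on $[0,t_1]$ and satisfy*
$$\dot\mu_i=\mu_i\big(r_i(t)-a_i^\top G(t)p\big),\qquad p=A^\top\mu, \tag{7}$$
*where $r,G$ are measurable, $\|r\|_\infty\le1$, $G+G^\top\succeq2I$ and $\|G\|\le\kappa$. If $\|p(0)\|\le1$, then*
$$\|p(t)\|\le\min\{C\kappa^{\ell-1},\ 13n^2\chi^3\kappa^{n-1}\}$$
*on $[0,t_1]$, where $C$ depends only on $A$.*

*Proof:* See Appendix B.

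Note that $\mu$ itself may grow exponentially in (7). Our first main result is the following.

**Theorem 1.** *Let Assumptions 1–4 hold, with $\alpha(0,x(0))>0$ and $\|u(0)\|\le D$. Then the solution of (1), (3) exists and satisfies $\alpha(t,x(t))>0$ for all $t\ge0$. Moreover,*
$$\|u(t)\|\le C_A\,\eta^{-2}\kappa^{\ell-1}D, \tag{8}$$
*where $C_A$ depends only on $A$, and*
$$\|u(t)\|\le4\cdot10^4\,n^4\chi^5\,\eta^{-2}\kappa^{n-1}D. \tag{9}$$

*Proof:* See Appendix C.

**Remark 3.** The theorem extends to $\psi_i=a_i^\top h(x)-b_i(t)$ with $h$ a $\mathcal C^2$ diffeomorphism, which includes condition II of [4, Lemma 3]. Let $J$ be the Jacobian of $h$ and put $y=h(x)$. Then $u=J^\top\tilde u$ with $\tilde u=\zeta\nabla_y\alpha$, and $\dot y=J(f+w)+JgJ^\top\tilde u$. This system has the form (1), (3), and Theorem 1 applies with its constants.

### C. A Matching Lower Bound

The exponent in (8) cannot be reduced for any constraint matrix.

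**Theorem 2.** *Let $A$ be as in Assumption 1, $\kappa\ge1$ and $\delta\in(0,1)$. There is $Z_*=Z_*(A,\kappa,\delta)$ with the following property. Let $\nu,D>0$, and let $\zeta$ satisfy Assumption 3 and $\zeta(1/\nu)\ge Z_*D$. Then there are smooth $g$ and $b_i$ satisfying Assumptions 1, 2 and 4, with $f=w=0$ and $\eta=1$, and an initial state with $\alpha(0,x(0))>0$ and $u(0)=0$, such that*
$$\sup_t\|u(t)\|\ge(1-\delta)\,\kappa^{\ell-1}D. \tag{10}$$
*The symmetric part of $g$ is identically $I$, $\alpha_{\rm opt}\equiv1/\nu$, and $\bar\Omega(t)$ is a fixed polytope translated along a line at speed at most $D$.*

*Proof:* See Appendix D.

**Remark 4.** Since $\zeta(s)\to\infty$ as $s\to0$, Theorem 2 applies to (4), with any fixed $k$ and $\rho$, for all large $\nu$. For boxes and $\eta=1$, the worst-case ratio $\sup_t\|u\|/D$ lies between $\kappa^{n-1}$ and $4\cdot10^4n^{13/2}\kappa^{n-1}$. Thus the exponential rate in the dimension is also exact.

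**Remark 5.** The task in Theorem 2 does not require a large input. The state starts at the maximizer $x_d(t)$ of $\alpha$, and $\|\dot x_d\|\le D$. On the same plant, $u=-2\nu D(x-x_d)$ keeps $\|x-x_d\|\le1/(2\nu)$, and hence $\alpha>0$ and $\|u\|\le D$.

The peak arises because the log-sum-exp function gives the loop $\ell$ widely separated time scales. Each change of $g$ lets a faster component respond while the slower ones are frozen, which multiplies $\|u\|$ by almost $\kappa$. The constructed $g$ depends on the tuning and has a large Lipschitz constant, as the assumptions of [4] allow.

### D. Removing the Peak and the Uniform Margin

Theorem 2 needs the barrier gain to be large even at the maximizer of $\alpha$. This can be prevented by measuring $\alpha$ in units of the current margin. Let $\epsilon(t)$ be $D$-Lipschitz with $0<\epsilon(t)\le\bar\alpha_{\rm opt}(t)$. If $\bar\Omega(t)$ is nonempty for each $t$, one may take $\epsilon=\bar\alpha_{\rm opt}$, which is the value of a linear program. For $k>0$, set
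$$\nu(t):=\frac{1+\ln N}{\epsilon(t)},\qquad z:=\nu(t)\,\alpha,\qquad u:=\frac kz\,\nabla_x\alpha . \tag{11}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\epsilon(t)$ be as above, and let $z(0)>0$. Then the solution of (1), (11) satisfies (2) for all $t\ge0$, and*
$$\|u(t)\|\le\max\{k/z(0),\ 2k,\ 27\chi^2D\}.$$

*Proof:* See Appendix E.

This bound does not involve $\kappa$, and $\epsilon(t)$ may tend to zero.

## IV. Examples

The first example shows that a bound valid for all control gains must depend on $\eta$.

**Example 1.** Let $\dot x=u$ in $\mathbb R^2$ and $\eta\le1/10$. Impose $\nu|x_1|<\ln(2/\eta)$ and $\nu|x_2|<\ln(2/\beta(t))$, so that
$$e^{-\nu\alpha}=\eta\cosh\nu x_1+\beta(t)\cosh\nu x_2 .$$
Let $\beta$ rise from $1-5\eta$ to $1-2\eta$ and stay there. Then $\nu\alpha_{\rm opt}\ge-\ln(1-\eta)\ge\eta$. The bound on $|x_2|$ changes by less than $6\eta/\nu$, so the rise can be completed in time $6\eta/(\nu D)$.

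Start at $x_2=0$ and $\cosh\nu x_1=4$. There $\alpha>0$, and $\|u(0)\|\le D$ if the control gain is small. After the rise, $\alpha>0$ requires $\cosh\nu x_1<2$, so $x_1$ has moved by at least $(\ln2)/\nu$. Therefore $\sup_t\|u\|\ge D/(9\eta)$.

The second example shows that affine constraints cannot be replaced by concave $\psi_i$, which is condition I of [4, Lemma 3], whatever the controller.

**Example 2.** Let $\dot x=u$ in $\mathbb R^2$ and $\epsilon\in(0,1]$. With $c(t):=\cos(t/(64\epsilon))$, impose
$$3\sqrt\epsilon<x_2<5\sqrt\epsilon,\qquad (x_1-x_2)^2<\epsilon(65-64c),\qquad (x_1+x_2)^2<\epsilon(65+64c).$$
All bounds move at speed at most $1$. The point $4\sqrt\epsilon\,(1,1)$ has margin at least $\epsilon$ when $c\ge0$, and so does $4\sqrt\epsilon\,(-1,1)$ when $c\le0$. Thus $\bar\alpha_{\rm opt}\ge\epsilon$.

Feasibility forces $x_1>2\sqrt\epsilon$ when $c=1$, and $x_1<-2\sqrt\epsilon$ when $c=-1$. These instants are $64\pi\epsilon$ apart. Hence every input, causal or not, that satisfies the constraints from some time onward has
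$$\sup_t\|u(t)\|\ge\frac1{16\pi\sqrt\epsilon}.$$

## V. Conclusions

We determined the worst-case input of the single funnel law on polytopes with fixed normals under Assumptions 1–4. For fixed $\eta$ it is of order $\kappa^{\ell-1}D$, where $\ell$ is the depth of the constraint matrix. A rescaled law removes the dependence on $\kappa$ and the uniform feasibility margin, while for convex quadratic constraints no input bound can be independent of the margin. We have not determined the exact power of $1/\eta$, which lies between $1$ and $2$, or the worst case when the Lipschitz constant of $g$ is prescribed.

## Appendix A: Proof of Lemma 2

By the mean value theorem, $\mu-\mu^*=\operatorname{diag}(\theta)Ay^*$ with $\theta_i$ between $\mu_i$ and $\mu_i^*$. Multiplying by $A^\top$ gives $y^*=H_\theta^{-1}p$.

(a) For $\|r\|_\infty\le1$, Lemma 1 gives
$$r^\top(\mu-\mu^*)=p^\top H_\theta^{-1}A^\top\operatorname{diag}(\theta)r\le\chi\|p\|.$$
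Maximizing over $r$ gives the second inequality, and the first follows from (5).

(b) Since $\sum_i\mu_i^*\ln(\mu_i/\mu_i^*)=(A^\top\mu^*)^\top y^*=0$, we have
$$E=\sum_i\big[\mu_i-\mu_i^*-\mu_i^*\ln(\mu_i/\mu_i^*)\big].$$
The lower bound follows from $\ln s\le2(\sqrt s-1)$. The upper bound follows from convexity, since $F(y^*)\ge F(0)-p^\top y^*$.

(c) Lemma 1, with all $r_i=1$, gives $\|H_\mu^{-1}p\|\le\chi$. Hence $y:=H_\mu^{-1}p/(2\chi)$ satisfies $|a_i^\top y|\le1/2$. Using $e^{-s}\le1-s+s^2$ for $|s|\le1$, we obtain
$$E\ge F(0)-F(y)\ge\Big(\frac1{2\chi}-\frac1{4\chi^2}\Big)p^\top H_\mu^{-1}p\ge\frac{p^\top H_\mu^{-1}p}{4\chi}.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 3

The proof has four phases. We bound $E$, then the slowest component of $p$, then the faster components in turn. The last phase counts how many of these steps cost a factor $\kappa$.

Derivatives are understood almost everywhere. We repeatedly use the following fact: an absolutely continuous function whose derivative is nonpositive wherever it exceeds $c$ never exceeds the larger of $c$ and its initial value.

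Let $\pi_1\ge\dots\ge\pi_n$ be the eigenvalues of $H:=H_\mu$, and $\pi_1^*\ge\dots\ge\pi_n^*$ those of $H_{\mu^*}$. Let $p_i$ be the coordinates of $p$ in a corresponding orthonormal eigenbasis of $H$. With $\phi(s):=\min\{1,s\}$, define
$$W_j:=p^\top\phi(\pi_jH^{-1})\,p=\sum_{i=1}^n\min\{1,\pi_j/\pi_i\}\,p_i^2 .$$
Then $W_1=\|p\|^2$, $W_n=\pi_n\,p^\top H^{-1}p$, and $\sum_{i\ge j}p_i^2\le W_j\le\|p\|^2$.

***Phase I.*** By the implicit function theorem, $y^*$ and $\mu^*$ depend smoothly on $\mu$. From (5) and (7),
$$\dot\mu_i^*=\mu_i^*(r_i-a_i^\top v^*),\qquad v^*:=Gp+\dot y^*.$$
Since $A^\top\dot\mu^*=0$, we have $v^*=H_{\mu^*}^{-1}A^\top\operatorname{diag}(\mu^*)r$. Lemma 1 gives $\|v^*\|\le\chi$. Hence $|\dot\mu_i^*|\le2\chi\mu_i^*$ and, by monotonicity of eigenvalues, $|\dot\pi_n^*|\le2\chi\pi_n^*$.

Using $A^\top\mu^*=0$ and Lemma 2(a),
$$\dot E=-p^\top Gp+r^\top(\mu-\mu^*)\le-\|p\|^2+\chi\|p\|. \tag{12}$$
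By Lemma 2(a), $E(0)\le\chi$, and $E>\chi^2$ implies $\|p\|>\chi$. Therefore, with Lemma 2(c),
$$E\le\chi^2,\qquad p^\top H^{-1}p\le4\chi^3 \tag{13}$$
at all times.

***Phase II.*** Put $d_i:=(\sqrt{\mu_i}-\sqrt{\mu_i^*})^2$. Then $\max\{\mu_i,\mu_i^*\}\le2\min\{\mu_i,\mu_i^*\}+2d_i$. Lemma 2(b) and (13) give $\sum_id_ia_ia_i^\top\preceq\chi^2I$. Thus
$$M\preceq2M'+2\chi^2I\qquad\text{for all }M,M'\in\{H,H_{\mu^*},H_\theta\}. \tag{14}$$

Let $Y:=\pi_n^*E$. By (14), Lemma 2(b) and (13),
$$Y\le2\lambda_{\min}(H_\theta)E+2\chi^2E\le2\|p\|^2+2\chi^4 .$$
By (12) and $E\le\chi\|p\|$,
$$\dot Y\le\pi_n^*\|p\|\,\big(3\chi^2-\|p\|\big).$$
Now $Y(0)\le4\chi^4$, and $Y>20\chi^4$ implies $\|p\|>3\chi^2$. Hence $Y\le20\chi^4$. Lemma 2(c) and (14) yield
$$W_n\le4\chi(2\pi_n^*+2\chi^2)E\le168\chi^5\le(13\chi^3)^2. \tag{15}$$

***Phase III.*** We first need a matrix estimate, obtained by the usual divided-difference argument (cf. [17]). If $P,P'\succ0$ and $e^{-2c}P\preceq P'\preceq e^{2c}P$, then
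$$\big|p^\top(\phi(P)-\phi(P'))p\big|\le2n\sinh(c)\sqrt{(p^\top Pp)(p^\top P'p)}. \tag{16}$$
To see this, let $(s_i,v_i)$ and $(s_l',v_l')$ be orthonormal eigenpairs of $P$ and $P'$. As $\phi$ is $1$-Lipschitz,
$$|v_i^\top(\phi(P)-\phi(P'))v_l'|\le|s_i-s_l'|\,|v_i^\top v_l'|=|v_i^\top(P-P')v_l'|\le2\sinh(c)\sqrt{s_is_l'}.$$
For the last inequality, diagonalize $P$ and $P'$ simultaneously by a congruence, use $|1-s|\le2\sinh(c)\sqrt s$ on $[e^{-2c},e^{2c}]$, and apply the Cauchy–Schwarz inequality. Expanding $p$ in both bases and applying Cauchy–Schwarz again gives (16).

By (7), $|\dot\mu_i|\le\gamma\mu_i$ with $\gamma:=1+\kappa\|p\|$. So the values of $\pi_jH^{-1}$ at two instants satisfy the hypothesis of (16), with $c$ the integral of $\gamma$ between them. Hence $W_j$ is Lipschitz, and
$$\dot W_j\le2p^\top\phi(\pi_jH^{-1})\dot p+2n\gamma\,\pi_j\,p^\top H^{-1}p .$$

By (7) and Lemma 1, $\dot p=-H(Gp-v)$ with $\|v\|\le\chi$. Also $\phi(\pi_jH^{-1})H=\pi_jS$, where $S:=\phi(H/\pi_j)$. Let $j<n$. The matrix $I-S$ has norm at most one and vanishes on the first $j$ eigenvectors, so $\|(I-S)p\|^2\le W_{j+1}$. Therefore
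$$p^\top SGp\ge\|p\|^2-\kappa\sqrt{W_{j+1}}\,\|p\| .$$
Combining these facts with (13), we get
$$\dot W_j\le2\pi_j\Big[-\|p\|^2+\kappa\sqrt{W_{j+1}}\,\|p\|+\chi\|p\|+4n\chi^3(1+\kappa\|p\|)\Big].$$
The bracket is nonpositive when $\|p\|\ge\kappa(\sqrt{W_{j+1}}+9n\chi^3)$. Since $\sqrt{W_j}\le\|p\|$, it follows that for all $t_0\le t$,
$$\sqrt{W_j(t)}\le\max\Big\{\sqrt{W_j(t_0)},\ \kappa\Big(\max_{[t_0,t]}\sqrt{W_{j+1}}+9n\chi^3\Big)\Big\}. \tag{17}$$
Take $t_0=0$, where $W_j\le1$, and iterate from (15). This gives
$$\|p\|\le\big(13+9n(n-1)\big)\chi^3\kappa^{n-1}\le13n^2\chi^3\kappa^{n-1}.$$

***Phase IV.*** Here $C$ denotes constants that depend only on $A$. Let $m_j$ be the maximum of $\min_{i\in B}\mu_i^*$ over all sets $B$ of $j$ independent rows, and put $m_{n+1}:=0$. These numbers are continuous in $t$ and nonincreasing in $j$.

A maximizing set $B$ gives $\pi_j^*\ge m_j/C$. The rows with $\mu_i^*>m_j$ span at most $j-1$ dimensions, so the min-max principle gives $\pi_j^*\le Nm_j$.

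The cone $\{\lambda\ge0:A^\top\lambda=0\}$ has finitely many generators. Let $\Gamma\ge1$ be their number times the largest ratio of two positive entries of a generator. Write $\mu^*$ as a nonnegative combination of the generators, and take the term that contributes most to $\mu_i^*$. This shows that
$$-a_i\ \text{is a nonnegative combination of rows }a_l\text{ with }\mu_l^*\ge\mu_i^*/\Gamma . \tag{18}$$

Call $j$ a *gap* at time $t$ if $m_j>\Gamma m_{j+1}$. In particular, $n$ is always a gap. At a gap, set
$$V_j(t):=\operatorname{span}\{a_i:\mu_i^*>m_{j+1}\}.$$
This space has dimension at most $j$ and contains the $j$ rows of a set $B$ attaining $m_j$, so these rows form a basis of it. Consequently $V_j(t)$ is locally constant in $t$. It is balanced, by (18) applied to $i\in B$. If $j<j'$ are both gaps, then $V_j(t)\subsetneq V_{j'}(t)$.

If $j$ is not a gap, then $\pi_j^*\le C\pi_{j+1}^*$, and (14) gives $\pi_j\le C(\pi_{j+1}+1)$. The definition of $W_j$ and (13) then give
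$$W_j\le C\big(W_{j+1}+p^\top H^{-1}p\big)\le C(W_{j+1}+1). \tag{19}$$

For a balanced $V$, let $L(V)$ be the largest number of proper inclusions in a chain of balanced subspaces from $V$ to $\mathbb R^n$. Then $L(V)\le\ell-1$. We prove by downward induction on $j$ that
$$W_j(t)\le C\kappa^{2L(V_j(t))}\qquad\text{whenever }j\text{ is a gap at }t. \tag{20}$$
For $j=n$ this is (15), and for $t=0$ it follows from $W_j(0)\le1$.

Let $j<n$ be a gap at $t>0$. Let $t_0$ be the last earlier time at which $j$ is not a gap, or $t_0=0$ if there is none. On $(t_0,t]$ the space $V_j$ equals a fixed $V$. At each instant of this interval, let $j'>j$ be the next gap. Then $L(V_{j'})\le L(V)-1$, so (19) and the induction hypothesis give
$$W_{j+1}\le C(W_{j'}+1)\le C\kappa^{2(L(V)-1)}.$$
By continuity, this bound on $W_{j+1}$ also holds at $t_0$. At $t_0$, either $W_j\le1$ or (19) applies. Now (17) yields (20).

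Finally, at any instant let $j$ be the smallest gap. By (19) and (20),
$$\|p\|^2=W_1\le C(W_j+1)\le C\kappa^{2(\ell-1)}.\qquad\blacksquare$$

## Appendix C: Proof of Theorem 1

We first show that the barrier gain can be large only when $\alpha$ is close to its maximum. In that regime we reduce the closed loop to (7). Set
$$\Delta:=\nu(\alpha_{\rm opt}-\alpha),\qquad\sigma:=\frac\eta{8n},\qquad c_0:=\frac\sigma{2\chi},\qquad Z:=\frac{4D}{c_0^2}=\frac{1024\,n^2\chi^2D}{\eta^2}.$$

***Phase I.*** Consider the maximal solution in the open set $\{\alpha>0\}$. By (6), $\Delta\ge\sigma$ implies $\|\nabla_x\alpha\|\ge c_0$. In the region $\mathcal R:=\{\zeta(\alpha)>Z,\ \Delta>\sigma\}$ we therefore have $\|u\|>Zc_0>D$ and
$$\dot\alpha\ge\zeta(\alpha)\|\nabla_x\alpha\|^2-2D\ge2D .$$
The first inequality shows that the solution starts outside $\mathcal R$. The second shows that both $\zeta(\alpha)$ and $\Delta$ decrease in $\mathcal R$, so the solution cannot enter it. Hence
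$$\alpha\ge\min\{\zeta^{-1}(Z),\ 7\eta/(8\nu)\}>0.$$
The state is bounded, so the solution is global.

***Phase II.*** Fix $t_1>0$. If $\zeta(\alpha)\le Z$ at $t_1$, then $\|u(t_1)\|\le Z$, which implies (8) and (9). Otherwise, let $t_0$ be the last earlier time with $\zeta(\alpha)\le Z$, or $t_0=0$ if there is none. Then $\|u(t_0)\|\le Z$, and $\Delta\le\sigma$ on $[t_0,t_1]$. On this interval define
$$\mu_i:=\frac{\zeta(\alpha_{\rm opt})}{Z}\,e^{\nu(\alpha_{\rm opt}-\psi_i)-\sigma},\qquad\vartheta:=\frac{\zeta(\alpha)}{\zeta(\alpha_{\rm opt})}\,e^{\sigma-\Delta}.$$
Then $u=Z\vartheta p$ with $p=A^\top\mu$. By Assumption 4, $1\ge\alpha/\alpha_{\rm opt}\ge1-1/(8n)$. Assumption 3 then gives
$$1\le\vartheta\le\Big(1-\frac1{8n}\Big)^{-3}e^{1/(8n)}\le e^{1/n}.$$

Differentiating $\mu_i$, we obtain
$$\frac{\dot\mu_i}{\mu_i}=\Big[\Big(\frac{\zeta'(\alpha_{\rm opt})}{\zeta(\alpha_{\rm opt})}+\nu\Big)\dot\alpha_{\rm opt}+\nu\dot b_i-\nu a_i^\top(f+w)\Big]-\nu Z\,a_i^\top(\vartheta g)\,p .$$
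The bracket has modulus at most $\nu D(3/\eta+3)\le\nu Z$. In the time variable $\nu Z(t-t_0)$ this is (7), with $G=\vartheta g$, with $e^{1/n}\kappa$ in place of $\kappa$, and with $\|p\|\le1$ initially. Lemma 3 gives
$$\|u(t_1)\|\le eZ\min\{C\kappa^{\ell-1},\ 13n^2\chi^3\kappa^{n-1}\}.$$
Since $13\cdot1024\,e<4\cdot10^4$, both (8) and (9) follow. $\blacksquare$

## Appendix D: Proof of Theorem 2

We construct weights with $\ell$ separated time scales, produce the peak under the linearized law, and transfer it to (3).

***Phase I.*** Take a chain $V_1\subsetneq\dots\subsetneq V_\ell=\mathbb R^n$ of balanced subspaces, and put $V_0:=\{0\}$. For each row $a_i\in V_j$, write $-a_i$ as a nonnegative combination of rows in $V_j$. Adding these relations gives a vector $\lambda^{(j)}\ge0$ with $A^\top\lambda^{(j)}=0$, supported exactly on the rows in $V_j$. For $\Lambda>1$, let
$$\bar\lambda:=c_\Lambda\sum_{j=1}^\ell\Lambda^{-j}\lambda^{(j)},\qquad H:=H_{\bar\lambda},$$
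where $c_\Lambda$ makes the entries of $\bar\lambda$ sum to one. All these entries are positive.

In this appendix, let $\pi_j$ denote the $(\dim V_j)$-th largest eigenvalue of $H$, and let $v_1,\dots,v_\ell$ be corresponding orthonormal eigenvectors. The quadratic form of $H/c_\Lambda$ is at least $\Lambda^{-j}/C$ on unit vectors of $V_j$, and at most $C\Lambda^{-j}$ on unit vectors of $V_{j-1}^\perp$, with $C$ independent of $\Lambda$. By the min-max principle, $\pi_j/c_\Lambda$ lies between these two numbers. Thus $\pi_{j+1}/\pi_j\to0$ as $\Lambda\to\infty$.

***Phase II.*** Consider, in a time variable $s$,
$$X'=G(s)\,p,\qquad p=H(sv_\ell-X),\qquad X(0)=0, \tag{21}$$
so that $p'=-H(Gp-v_\ell)$. Put $\tau:=\sqrt{\kappa^2-1}$ and $\omega:=1-e^{-T}$, with $T$ so large that
$$\omega(1+\omega^2\tau^2)^{(\ell-1)/2}>(1-\delta)\kappa^{\ell-1}. \tag{22}$$
Define $q_\ell:=\omega v_\ell$ and $G_\ell:=I$. For $j<\ell$, with $\hat q_{j+1}:=q_{j+1}/\|q_{j+1}\|$, define
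$$q_j:=q_{j+1}+\omega\tau\|q_{j+1}\|\,v_j,\qquad G_j:=I+\tau\big(\hat q_{j+1}v_j^\top-v_j\hat q_{j+1}^\top\big).$$
Since $v_j\perp q_{j+1}$, we have $\|G_j\|\le\kappa$, and $\|q_1\|$ equals the left side of (22). Each $G_j$ has symmetric part $I$.

Apply $G_\ell,G_{\ell-1},\dots,G_1$ in this order, using $G_j$ for a time $T/\pi_j$. The vector $p$ stays in the span of $v_1,\dots,v_\ell$. Write $p_i:=v_i^\top p$. The stage with $G_\ell$ ends exactly at $p=q_\ell$.

Suppose that the stage with $G_j$, $j<\ell$, starts at $q_{j+1}+o(1)$ as $\Lambda\to\infty$. Let $s_j\in[0,T]$ be $\pi_j$ times the time elapsed in this stage. The coordinates $p_i$ with $i<j$ remain zero. The equations of those with $i>j$ carry the factor $\pi_i/\pi_j\to0$. The remaining equation is
$$\frac{dp_j}{ds_j}=-p_j+\tau\,\hat q_{j+1}^\top p .$$
By continuous dependence on parameters and initial values,
$$p=q_{j+1}+\tau\|q_{j+1}\|(1-e^{-s_j})\,v_j+o(1)$$
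uniformly on the stage. So the stage ends at $q_j+o(1)$. Moreover, throughout the closed stage,
$$v_\ell^\top G_jp=p_\ell+\tau(v_\ell^\top\hat q_{j+1})\,p_j\ge\omega-o(1).$$

Fix a sufficiently large $\Lambda$. Then $\|p(s_f)\|>(1-\delta)\kappa^{\ell-1}$ at the final time $s_f$, and $v_\ell^\top X'>0$ on $(0,s_f]$, including both one-sided derivatives at each switch.

Replace each jump of $G$ by a smooth convex interpolation over a short interval. As these intervals shrink, the solution converges uniformly, so both strict inequalities persist. The bound $\|G\|\le\kappa$ and the symmetric part $I$ are preserved.

Since $v_\ell^\top X$ is strictly increasing, we can define $g_0$ by $g_0(v_\ell^\top X(s)):=G(s)$. As $G$ is constant near both ends of $[0,s_f]$, extending by constants gives a smooth function on $\mathbb R$.

***Phase III.*** Given $\nu$, $D$ and $\zeta$, put $\varrho:=D/\zeta(1/\nu)$, and rescale by $x=\varrho X/\nu$ and $t=\varrho s/(\nu D)$. Let $x_d(t)=Dt\,v_\ell$ for $s\le s_f$, and afterwards bring $x_d$ smoothly to rest along the same line, with $\|\dot x_d\|\le D$. Take $f=w=0$, $x(0)=0$, and
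$$g(x):=g_0\big(\nu\,v_\ell^\top x/\varrho\big),\qquad \psi_i:=a_i^\top(x-x_d(t))+\frac{1-\ln\bar\lambda_i}{\nu}.$$
With $\tilde X:=X-sv_\ell$, we have for $s\le s_f$
$$e^{1-\nu\alpha}=\sum_i\bar\lambda_i\,e^{-\varrho\,a_i^\top\tilde X}.$$
Since $A^\top\bar\lambda=0$, the maximizer of $\alpha$ is $x_d(t)$ for all $t$, and $\alpha_{\rm opt}\equiv1/\nu$. So $u(0)=0$, and Assumptions 1, 2 and 4 hold with $\eta=1$.

As $\varrho\to0$, uniformly for bounded $\tilde X$,
$$\nu\alpha=1+O(\varrho^2),\qquad\nabla_x\alpha=-\varrho H\tilde X+O(\varrho^2).$$
Assumption 3 gives $1\le\zeta(\alpha)/\zeta(1/\nu)\le(\nu\alpha)^{-3}$. Hence $u/D=-H\tilde X+O(\varrho)$, with a constant independent of $\nu$, $D$ and $\zeta$.

The closed loop reads $X'=g_0(v_\ell^\top X)\,u/D$. Its limit as $\varrho\to0$ is a locally Lipschitz system, and the trajectory of Phase II solves that system. By Gronwall's inequality, $u/D\to p$ uniformly on $[0,s_f]$. Thus (10) holds whenever $\varrho\le1/Z_*$, for some $Z_*$ depending only on $A$, $\kappa$ and $\delta$. $\blacksquare$

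## Appendix E: Proof of Theorem 3

Consider the maximal solution in $\{z>0\}$. The choice of $\nu(t)$ gives $\nu\alpha_{\rm opt}\ge1$. When $0<z\le1/2$, (6) therefore yields $\|\nabla_x\alpha\|\ge(1-e^{-1/2})/\chi\ge1/(3\chi)$.

Since $z=-\ln\sum_ie^{-\nu\psi_i}$ and $\nu\psi_i=z-\ln\lambda_i$,
$$\frac{\dot z}\nu=\sum_i\lambda_i\dot\psi_i-\frac{\dot\epsilon}{1+\ln N}\Big(z-\sum_i\lambda_i\ln\lambda_i\Big).$$
The entropy $-\sum_i\lambda_i\ln\lambda_i$ lies in $[0,\ln N]$, so the last term has modulus at most $D$ when $0<z\le1/2$. In that range,
$$\frac{\dot z}\nu\ge\frac kz\|\nabla_x\alpha\|^2-3D\ge\frac{k}{9\chi^2z}-3D .$$
Hence $z\ge\min\{z(0),\,1/2,\,k/(27\chi^2D)\}$. The state is bounded and $\nu$ is bounded on finite intervals, so the solution is global. Finally, $z>0$ implies (2), and $\|u\|\le k/z$ gives the stated bound. $\blacksquare$
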